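# Heraclius: dimensional Byzantine resilience in matrix norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Koyejo and Gupta showed that gradients can be aggregated with dimension-free Euclidean error even when each coordinate is corrupted at a different minority of the workers. We ask whether this remains possible in the matrix norms used by spectral optimizers. Among the Schatten norms it is possible only for the Frobenius norm, even with one Byzantine value per coordinate. For $n\times n$ gradients and a constant Byzantine fraction of a growing number of workers, the optimal error in the Schatten $p$-norm is $n^{|1/p-1/2|-o(1)}$ times the noise level. If failures affect whole rows instead, a new polynomial-time rule is dimension-free in every Schatten norm. We determine the exponent for all tilings between these two cases.

## 1 Introduction

In Byzantine-resilient Stochastic Gradient Descent (SGD), servers aggregate gradients from $m$ workers after attackers have modified some of them. The classic model lets the attackers replace $q$ whole vectors [5]. The dimensional model of Xie, Koyejo and Gupta [21] lets them replace $q$ values in each coordinate, so that no vector need arrive intact. That paper proves that the trimmed mean (`Trmean`) and its variant `Phocas` still have error bounded by the noise level, up to a factor independent of the dimension.

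Both error and noise are Euclidean in that guarantee. However, the gradient of a layer is a matrix, and methods such as Muon [4, 15] take steepest-descent steps in the spectral norm. For them the relevant size of a gradient error is its nuclear norm. In the classic model the choice of norm causes no difficulty, since selecting a central vector works in every metric space [14]. In the dimensional model all selection rules fail [21, Proposition 2]. This leads to our question:

> In which matrix norms is dimension-free dimensional Byzantine resilience possible?

Coordinate-wise rules ignore matrix structure, so their failure would not settle the question. A better rule might exploit low-rank noise to repair corrupted entries, as robust principal component analysis does [6]. We show that such repair cannot improve the worst-case exponent. What does matter is how the matrix is divided among the servers. Our contributions are as follows, where $\theta=|1/p-1/2|$.

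- **Lower bounds for all rules.** For every $p\ne2$, the optimal Schatten $p$-error grows polynomially with the width $n$, already for $q=1$. If $q/m$ is fixed and $q\to\infty$, however slowly, the growth is $n^{\theta-o(1)}$. In this regime `Trmean` is optimal up to $n^{o(1)}$ in every unitarily invariant norm.
- **A new rule.** Suppose the matrix is cut into $K_1\times K_2$ tiles, each corrupted at its own $q$ workers. The rule `Heraclius` loses only a factor $\min(K_1,K_2)^\theta$, and this exponent is optimal. It is dimension-free for row shards, where every coordinate-wise rule still loses $n^\theta$.
- **A threshold at one quarter.** For fixed $m$ and $q$, the optimal factor in the nuclear norm is $\Theta(\sqrt n)$ if $q\ge m/4$, and $o(\sqrt n)$ if $q<m/4$.

## 2 Model

The goal is to minimize $F(x)=\mathbb E_z f(x;z)$ over $\mathbb R^d$, and $x^*$ denotes a minimizer. In each iteration the workers compute i.i.d. stochastic gradients $v_1,\dots,v_m\sim G$ with mean $g=\nabla F(x)$. The servers receive $\tilde v_1,\dots,\tilde v_m$ and apply a rule $\mathtt{Aggr}$. Throughout, $1\le q<m/2$.

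We measure gradients in a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Usually $d=n^2$ and gradients are $n\times n$ matrices. The Schatten norm $\|\cdot\|_p$ is the $\ell_p$ norm of the singular values, so $p=1,2,\infty$ give the nuclear, Frobenius and spectral norms. A norm is *unitarily invariant* if it depends only on the singular values.

We write $\circ$ for the entrywise product, $J$ for an all-ones matrix, and $H$ for a Hadamard matrix (a sign matrix with orthogonal rows). Hadamard matrices of order $N$ exist when $N$ is a power of two, and

$$\|J\|_p=N,\qquad \|H\|_p=N^{1/2+1/p}.\tag{1}$$

## 3 Byzantine resilience

We first define a failure model that contains both models of [21].

**Definition 1 (Sharded Byzantine Model).** A *sharding* $\mathcal S$ is a partition of the coordinates into shards. An attack is *admissible* if, on each shard, $\tilde v_i$ agrees with $v_i$ for at least $m-q$ indices $i$. The attackers may randomize, and they know the rule, the distribution and the workers' samples.

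A single shard gives the classic model, and singleton shards give the dimensional model. A $K_1\times K_2$ *tiling* splits the rows into $K_1$ nonempty groups and the columns into $K_2$ nonempty groups, and its shards are the resulting blocks. We put $K=\min(K_1,K_2)$. Row sharding has $K=1$, and the dimensional model has $K=n$.

**Definition 2 (Resilience Factor).** Fix a norm and a sharding. The factor $\Lambda(\mathtt{Aggr})$ is the least $\Lambda$ such that

$$\mathbb E\|\mathtt{Aggr}(\tilde v_1,\dots,\tilde v_m)-g\|^2\le\Lambda^2V$$

for every $G$ with $\mathbb E\|G-g\|^2\le V$ and every admissible attack. The infimum over all rules is $\Lambda^*$.

In the Euclidean norm, this is the $\Delta$-Byzantine resilience of [21] with $\Delta=\Lambda^2V$. By Jensen's inequality it suffices to consider deterministic rules.

The behavior of coordinate-wise rules is governed by the *unconditional constant*

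$$\chi=\max\{\|\tau\circ w\|:\ \|w\|\le1,\ \tau\in[-1,1]^d\}.$$

For the Schatten $p$-norm, $(n/2)^\theta\le\chi\le n^\theta$. The lower bound follows from (1), and the upper bound from comparison with the Frobenius norm. All remaining proofs are in the appendix.

**Proposition 1.** Suppose that each output coordinate of a rule depends only on the same coordinate of its inputs. Then $\Lambda\ge q\chi/(2m+2)$, even in the classic model.

A large $\chi$ does not force a large $\Lambda^*$. For the norm $|w_1|+\sum_j|w_{j+1}-w_j|$, alternating signs show that $\chi\ge2d-1$. Yet each consecutive difference is corrupted at no more than $2q$ workers. If $4q<m$, trimming the differences gives $\Lambda^*\le m/(m-4q)$ in the dimensional model, by Theorem 1 below.

## 4 Aggregation in general norms

### 4.1 Trimmed mean

We recall the rules of [21]. In each coordinate, $\mathtt{Trmean}_b$ discards the $b$ largest and $b$ smallest values and averages the others. $\mathtt{Phocas}_b$ averages the $m-b$ values closest to $\mathtt{Trmean}_b$. Both match the dependence on $\chi$ in Proposition 1.

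**Theorem 1 (Bounded Variance).** For every norm, every sharding and $q\le b<m/2$,

$$\Lambda(\mathtt{Trmean}_b)\le\frac{m\chi}{m-2b},\qquad \Lambda(\mathtt{Phocas}_b)\le\frac{3m\chi}{m-2b}.$$

### 4.2 Beyond coordinate-wise rules

Call a norm $\|\cdot\|_{\mathcal S}$ *shard-monotone* if $\|\tau\circ w\|_{\mathcal S}\le\|w\|_{\mathcal S}$ whenever $\tau\in[-1,1]^d$ is constant on each shard. By convexity, it is enough to check sign vectors $\tau$. Our rule, named for the emperor who succeeded Phocas, chooses weights for all shards jointly.

**Definition 3 (Heraclius).** Consider vectors $\alpha_i,\beta_{ij}\in\mathbb R^d$, for $i,j\in[m]$, that are constant on each shard and satisfy, in every coordinate,

$$\sum_i\alpha_i=1,\qquad 0\le\beta_{ij}\le\alpha_i,\qquad \sum_j\beta_{ij}=(m-q)\alpha_i.$$

Among them, minimize the convex function

$$\Phi=\sum_{i,j}\|\beta_{ij}\circ(\tilde v_i-\tilde v_j)\|_{\mathcal S}.$$

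The output is $\mathtt{Heraclius}=\sum_i\alpha_i\circ\tilde v_i$.

With one shard, a minimizer selects the vector with the smallest sum of distances to its nearest neighbours. This is essentially `Krum` [5] with unsquared distances.

**Theorem 2 (Bounded Variance).** For every shard-monotone norm and every admissible attack,

$$\|\mathtt{Heraclius}-g\|_{\mathcal S}\le\frac5{m-2q}\sum_{i=1}^m\|v_i-g\|_{\mathcal S}.$$

Consequently, with a suitable choice of $\|\cdot\|_{\mathcal S}$:

1. For row sharding and every unitarily invariant norm, $\Lambda(\mathtt{Heraclius})\le\frac{5m}{m-2q}$.
2. For every tiling and every Schatten $p$-norm, $\Lambda(\mathtt{Heraclius})\le\frac{5m}{m-2q}K^\theta$.

### 4.3 Convergence analysis

Let $\hat g^t$ be the aggregate in iteration $t$. Steepest descent takes $x^{t+1}=x^t-\gamma\|\hat g^t\|s^t$, where $\|s^t\|_*\le1$ and $\langle\hat g^t,s^t\rangle=\|\hat g^t\|$. For the nuclear norm, $s^t$ is the orthogonalized gradient. The standard descent argument turns $\Lambda$ into an error floor.

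**Theorem 3.** Assume that $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|_*^2$ for all $x,y$, and that $\mathbb E\|G-g\|^2\le V$ at every point. If $0<\gamma\le1/L$, then

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x^t)\|^2\le\frac{8[F(x^0)-F(x^*)]}{\gamma T}+10\Lambda^2V.$$

### 4.4 Time complexity

`Heraclius` is a convex program with $O(m^2|\mathcal S|)$ variables and linear constraints. For the norms in Theorem 2(2), singular value decompositions give the objective and a subgradient in $O(m^2n^3)$ operations. The ellipsoid method therefore finds an $\varepsilon$-optimal feasible point in time polynomial in the input length and $\log(1/\varepsilon)$. This adds at most $\varepsilon/(m-2q)$ to the first bound of Theorem 2. The rule costs much more than `Trmean`, and it needs joint access to the shards of a matrix.

## 5 Lower bounds

The bounds in this section hold for all rules, whatever their running time. For $1\le k\le q$, let $P_k$ be the least power of two that is at least $16(km/q)^2$.

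### 5.1 Schatten norms

**Theorem 4 (Lower Bound).** For every tiling and the Schatten $p$-norm:

1. If $2\le p\le\infty$, then $3\Lambda^*+1\ge K^\theta/(2P_1)$.
2. If $1\le p\le2$, then $3\Lambda^*+1\ge K^{\theta k/(k+1)}/P_k^{4k}$ for every $1\le k\le q$.

The second part is the harder one. It needs a matrix $U$ with many large singular values, and low-rank matrices $W_a$ almost all of which agree with $U$ exactly at any given entry. We let $U$ record whether a polynomial identity holds, and let $W_a$ record whether it holds at the point $a$. A false identity holds at few points, so the gradients $U-W_a$ are sparse across workers. The attackers can then hide their sign.

**Corollary 1.** For fixed $m$ and $q$, the factor $\Lambda^*$ stays bounded as $K\to\infty$ if and only if $p=2$. For $p<2$, $K\ge3$ and an absolute constant $C$,

$$3\Lambda^*+1\ge K^{\theta q/(q+1)}\exp\Big(-C\sqrt{\log K\cdot\log\big(\tfrac mq\log K\big)}\Big).$$

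In particular, let $q/m$ be fixed and $K\to\infty$. Then $\Lambda^*=\Theta(K^\theta)$ for $p\ge2$. If also $q\to\infty$, then $\Lambda^*=K^{\theta-o(1)}$ for $p<2$.

Memory at the servers does not remove the obstruction.

**Corollary 2.** Let $\Gamma>1$ be either right-hand side in Theorem 4, with $k=1$ in the first case. There are two strongly convex quadratic problems, with $\mathbb E\|G-g\|_p^2\le V$ everywhere, and admissible attacks with the following property. Every server algorithm that collects stochastic gradients for $T\le2^{\lfloor q/k\rfloor-1}$ iterations returns, on one of the problems, a point $\hat x$ with

$$\mathbb E\|\nabla F(\hat x)\|_p^2\ge(\Gamma-1)^2V/8.$$

If each worker reuses its first sample, this holds for every $T$.

### 5.2 Unitarily invariant norms

Define the *distortion* of a matrix norm by

$$D=\max_{\|X\|_2=\|Y\|_2=1}\|X\|/\|Y\|.$$

Since $\chi\le D$, Theorem 1 gives $\Lambda(\mathtt{Trmean}_q)\le mD/(m-2q)$.

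**Theorem 5.** In the dimensional model, for every unitarily invariant norm and $1\le k\le q$,

$$3\Lambda^*+1\ge\frac{D}{2(1+\log n)\,n^{1/(2k+2)}P_k^{4k}}.$$

If $q/m$ is fixed and $q,n\to\infty$, then $\Lambda(\mathtt{Trmean}_q)\le n^{o(1)}\Lambda^*$, uniformly over these norms.

### 5.3 A threshold at one quarter

The factor $n^{o(1)}$ cannot be replaced by a constant.

**Theorem 6.** Consider the nuclear norm in the dimensional model, with $n\ge3$.

1. If $4q\ge m$, then $\Lambda^*\ge\sqrt{n/(2m+2)}$.
2. If $4q<m$, then $\Lambda^*\le C\sqrt{n\log\log n/\log n}$, where $C$ depends only on $q/m$.

Thus, for fixed $m$ and $q$, `Trmean` is optimal up to a constant exactly when $q\ge m/4$.

### 5.4 Discussion

The table summarizes the Schatten $p$-factors when $q/m$ is fixed and $q\to\infty$.

| Failure model | Best coordinate-wise rule | Best rule, $p\ge2$ | Best rule, $p<2$ |
|---|---|---|---|
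| Classic, or row shards | $\Theta(n^\theta)$ | $\Theta(1)$ | $\Theta(1)$ |
| Tiles, $K\to\infty$ | $\Theta(n^\theta)$ | $\Theta(K^\theta)$ | $K^{\theta-o(1)}$ |
| Dimensional | $\Theta(n^\theta)$ | $\Theta(n^\theta)$ | $n^{\theta-o(1)}$ |

For $p=2$ every entry is constant, so a Euclidean analysis cannot see these differences.

The results have limits. For $p<2$, the constants in Theorem 4 are too large for it to be informative at practical widths. For $p<2$ and fixed $q<m/4$, we only place the exponent between $\theta q/(q+1)$ and $\theta$. We have not optimized the dependence on $q/m$, and the rule behind Theorem 6(2) uses exhaustive search.

## 6 Related work

The closest work is [21], which introduced the dimensional model and proved the Euclidean guarantee. Sharper Euclidean analyses of the trimmed mean in the classic model appear in [2, 22]. Our results extend earlier work in three directions.

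- **Norms combined with dimensional failures.** Robust estimation in general norms [9, 14] and Byzantine-robust Muon [18] concern the corruption of whole samples or workers. Coordinate-level corruption is studied in statistics [3, 17], where structure in the data can permit repair. We know of no earlier determination of the factor $\Lambda^*$ for matrix norms.
- **Bounds for all rules.** It is classical that matrix entries are not unconditional coordinates in Schatten norms with $p\ne2$ [16]. Proposition 1 turns this into a bound for coordinate-wise rules. The example after it and Theorem 6 show that unconditionality does not determine $\Lambda^*$.
- **A link to communication complexity.** Our construction adapts the inner-product problem of Chattopadhyay, Lovett and Vinyals [7], using standard polynomial fingerprinting. Separations between randomized communication and the factorization norm were developed in [8, 12, 13]. Adibelli and Tomon [1] obtained constant communication with factorization norm $n^{1/2-\varepsilon}$. Sampling their protocols and applying our Lemma 1 would also give the nuclear exponent $1/2$ once $q$ is at least of order $\log n$. Our construction has a bounded number of errors per entry, so it applies from $q=1$, and it treats every $p<2$.

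Several tools are borrowed. The scalar trimmed-mean inequality in Theorem 1 appears in [19], and the step from `Trmean` to `Phocas` follows [21]. The variables $\beta_{ij}$ are a linearization in the style of Sherali and Adams [20]. Theorem 6(2) combines minimum-distance estimation [10] with random hyperplane rounding [11].

## 7 Conclusion

Among the Schatten norms, dimension-free resilience to dimensional Byzantine failures is a property of the Frobenius norm alone. In the other Schatten norms the loss is governed by the shorter side of the tiling, and sharding by rows removes it. The exact exponent for fixed $q<m/4$, and the exact subpolynomial factor in the nuclear norm, remain open.

## References

[1] A. Adibelli and I. Tomon. Discrepancy of geometric incidences. arXiv:2608.28354, 2026.

[2] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan. Fixing by mixing: a recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023.

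[3] F. Alqallaf, S. Van Aelst, V. Yohai and R. Zamar. Propagation of outliers in multivariate data. *Ann. Statist.*, 2009.

[4] J. Bernstein and L. Newhouse. Old optimizer, new norm: an anthology. arXiv:2409.20325, 2024.

[5] P. Blanchard, E. M. El Mhamdi, R. Guerraoui and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. *NIPS*, 2017.

[6] E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[7] A. Chattopadhyay, S. Lovett and M. Vinyals. Equality alone does not simulate randomness. *CCC*, 2019.

[8] T.-M. Cheung, H. Hatami, K. Hosseini and M. Shirley. Separation of the factorization norm and randomized communication complexity. *Comput. Complexity*, 2025.

[9] J. Depersin and G. Lecué. Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. arXiv:2102.00995, 2021.

[10] D. Donoho and R. Liu. The "automatic" robustness of minimum distance functionals. *Ann. Statist.*, 1988.

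[11] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

[12] M. K. Goh and H. Hatami. Communication complexity of point-line incidences over the reals. arXiv:2606.25192, 2026.

[13] M. Göös, N. Harms and A. Riazanov. Equality is far weaker than constant-cost communication. arXiv:2507.11162, 2025.

[14] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

[15] K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. Blog post, 2024.

[16] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.

[17] Z. Liu, J. Park, T. Rekatsinas and C. Tzamos. On robust mean estimation under coordinate-level corruption. *ICML*, 2021.

[18] G. Malinovsky, Y. Demidovich and P. Richtárik. Byzantine-robust Muon: resilient momentum orthogonalization for distributed learning. arXiv:2611.13137, 2026.

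[19] Mechanized verification of Byzantine-resilient gradient aggregation in federated learning. arXiv:2612.46395.

[20] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.

[21] C. Xie, O. Koyejo and I. Gupta. Phocas: dimensional Byzantine-resilient stochastic gradient descent. arXiv:1805.09682, 2018.

[22] D. Yin, Y. Chen, K. Ramchandran and P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*, 2018.

## 8 Appendix

### 8.1 Coordinate-wise rules

**Proof of Proposition 1.** Assume that $\Lambda<\infty$. Taking $G$ constant shows that the rule returns $w$ when all inputs equal $w$. By the definition of $\chi$ and duality, there are $w,y$ with $\|w\|=\|y\|_*=1$ and $\sum_j|y_jw_j|\ge\chi$.

For $I\subseteq[m]$, let $A(I)$ be the output when the workers in $I$ send $w$ and the others send $0$. Put

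$$\rho(I,I')=\sum_j|y_j|\,|A(I)_j-A(I')_j|,\qquad \rho(I)=\max_{|I\triangle I'|\le q}\rho(I,I').$$

Suppose the correct vectors are described by $I$. Attackers controlling $I\triangle I'$ can choose between $A(I)_j$ and $A(I')_j$ separately for each $j$. The choices that maximize and minimize $\langle y,\cdot\rangle$ give outputs at distance at least $\rho(I,I')$. Hence some classic attack causes error at least $\rho(I)/2$.

Take a maximal chain $\emptyset=I_0\subset\dots\subset I_m=[m]$. Extend it by $I_l=\emptyset$ for $l<0$ and $I_l=[m]$ for $l>m$. The triangle inequality along each residue class modulo $q$ gives

$$\sum_{l=1-q}^{m-1}\rho(I_l,I_{l+q})\ge q\,\rho(\emptyset,[m])\ge q\chi.$$

A term with $l\ge0$ is at most $\rho(I_l)$, and a term with $l<0$ is at most $\rho(I_{l+q})$. Thus $\sum_{l=0}^m\rho(I_l)\ge q\chi/2$.

Let $G=w$ with probability $\nu$ and $G=0$ otherwise, so that $\mathbb E\|G-g\|^2\le1/4$. If $\nu$ is uniform on $[0,1]$, the set $I$ is distributed as a uniform member of a uniform maximal chain. For some $\nu$, the expected error is therefore at least $q\chi/(4m+4)$. It is also at most $\Lambda/2$. ∎

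**Proof of Theorem 1.** Consider one coordinate. Translate so that $g=0$, and put $\Sigma=\sum_i|v_i|$. Fix $m-q$ correct values. For $l\le m-q$, the $l$th smallest received value is at most the $l$th smallest of these. Summing over $b<l\le m-b$, and repeating with signs reversed, shows that the trimmed mean $u$ satisfies $|u|\le\Sigma/(m-2b)$.

The average distance from $u$ to its $m-b$ nearest received values is at most its average distance to the $m-q$ correct values. Hence

$$|\mathtt{Phocas}_b|\le|u|+\Big(|u|+\frac\Sigma{m-q}\Big)\le\frac{3\Sigma}{m-2b}.$$

So the error vector $e$ of either rule satisfies $|e_j|\le c\sum_i|(v_i-g)_j|$, with $c=1/(m-2b)$ or $c=3/(m-2b)$. We can then write $e=c\sum_i\tau_i\circ(v_i-g)$ with $\tau_i\in[-1,1]^d$. This gives $\|e\|\le c\chi\sum_i\|v_i-g\|$. Finally, $\mathbb E(\sum_i\|v_i-g\|)^2\le m^2V$. ∎

### 8.2 Heraclius

**Proof of Theorem 2.** Put $\Sigma=\sum_i\|v_i-g\|_{\mathcal S}$. For each shard $S$, fix a set $C_S$ of exactly $m-q$ workers that are correct on $S$.

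*The optimum is small.* On $S$, set

$$\alpha_i=\frac{\mathbf 1[i\in C_S]}{m-q},\qquad \beta_{ij}=\frac{\mathbf 1[i,j\in C_S]}{m-q}.$$

These weights are feasible, and $\beta_{ij}\circ(\tilde v_i-\tilde v_j)=\beta_{ij}\circ(v_i-v_j)$. By monotonicity,

$$\min\Phi\le\frac1{m-q}\sum_{i,j}\|v_i-v_j\|_{\mathcal S}\le\frac{2m}{m-q}\Sigma\le4\Sigma.$$

*A small objective gives a small error.* Take any feasible weights. On a shard $S$, the constraints imply

$$\sigma_i:=\sum_{j\in C_S}\beta_{ij}\ge(m-2q)\alpha_i.$$

On $S$, define $c_{ij}=\alpha_i\beta_{ij}/\sigma_i$ if $j\in C_S$ and $\alpha_i>0$, and $c_{ij}=0$ otherwise. Then

$$\sum_jc_{ij}=\alpha_i,\qquad 0\le c_{ij}\le\frac{\beta_{ij}}{m-2q},\qquad \sum_ic_{ij}\le\frac1{m-2q}.$$

Since $c_{ij}\circ\tilde v_j=c_{ij}\circ v_j$,

$$\sum_i\alpha_i\circ\tilde v_i-g=\sum_{i,j}c_{ij}\circ(\tilde v_i-\tilde v_j)+\sum_j\Big(\sum_ic_{ij}\Big)\circ(v_j-g).$$

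By monotonicity, the norm of this vector is at most $(\Phi+\Sigma)/(m-2q)$. This proves the first bound.

*Row sharding.* Changing the signs of rows preserves singular values. So every unitarily invariant norm is shard-monotone, and part 1 follows.

*Tilings.* By transposition, assume that there are $K$ row groups. Let $W^{(1)},\dots,W^{(K)}$ be the corresponding horizontal strips of $W$, and set

$$\|W\|_{\mathcal S}=\Big(\sum_{r=1}^K\|W^{(r)}\|_p^2\Big)^{1/2}.$$

Changing the signs of tiles only changes the signs of columns within each strip, so this norm is shard-monotone.

Let $p\ge2$. The triangle inequality in $\|\cdot\|_{p/2}$, applied to $W^\top W=\sum_rW^{(r)\top}W^{(r)}$, gives $\|W\|_p\le\|W\|_{\mathcal S}$. The block-diagonal part of $WW^\top$ is an average of conjugates of $WW^\top$ by diagonal sign matrices, so its $\|\cdot\|_{p/2}$ norm is no larger. Hence the $\ell_p$ norm of $(\|W^{(r)}\|_p)_r$ is at most $\|W\|_p$, and Hölder's inequality gives $\|W\|_{\mathcal S}\le K^\theta\|W\|_p$.

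The strip norms for conjugate exponents are dual. For $p\le2$ we therefore have $K^{-\theta}\|W\|_p\le\|W\|_{\mathcal S}\le\|W\|_p$. In both cases, passing to $\|\cdot\|_{\mathcal S}$ and back costs $K^\theta$. ∎

### 8.3 Convergence analysis

**Proof of Theorem 3.** Let $e^t=\hat g^t-\nabla F(x^t)$. Since $\langle\nabla F(x^t),s^t\rangle\ge\|\hat g^t\|-\|e^t\|$,

$$F(x^{t+1})-F(x^t)\le-\frac\gamma2\|\hat g^t\|^2+\gamma\|\hat g^t\|\|e^t\|\le-\frac\gamma4\|\hat g^t\|^2+\gamma\|e^t\|^2.$$

Thus

$$\|\nabla F(x^t)\|^2\le2\|\hat g^t\|^2+2\|e^t\|^2\le\frac8\gamma[F(x^t)-F(x^{t+1})]+10\|e^t\|^2.$$

Take expectations and sum over $t$. ∎

### 8.4 Lower bounds

#### 8.4.1 The attack

**Lemma 1.** Let $G$ have mean $g$ and $\mathbb E\|G-g\|^2\le V$. Let $E$ be the event that, on every shard, at most $2q$ of $v_1,\dots,v_m\sim G$ are nonzero. Then $(\Lambda^*)^2V\ge\Pr(E)\|g\|^2$.

*Proof.* On $E$, split the nonzero workers of each shard into two groups of size at most $q$. On that shard, let $\tilde v_i$ equal $v_i$ in the first group, $-v_i$ in the second, and $0$ elsewhere. The result is admissible both for $(v_i)$ and for $(-v_i)$. Outside $E$ there is no attack.

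On $E$ the rule returns the same vector $A$ under $G$ and under $-G$. The triangle inequality gives $\|A-g\|^2+\|A+g\|^2\ge2\|g\|^2$. So one of the two mean squared errors is at least $\Pr(E)\|g\|^2$. ∎

For example, let $G$ be a fixed unit vector with probability $q/m$, and zero otherwise. Markov's inequality gives $\Pr(E)\ge1/2$. Hence, for every norm and sharding,

$$\Lambda^*\ge\sqrt{q/(2m)}.\tag{2}$$

A *$k$-cover of size $P$* consists of a matrix $U$ and $P$ matrices $W_a$ such that, on each shard, at most $2k$ of the $W_a$ differ from $U$. Its *gap* is $\|U\|/\max_a\|W_a\|$. The trivial cover $W_a=U\ne0$ has gap $1$.

**Lemma 2.** Let $1\le k\le q$. If there is a $k$-cover of size $P\ge16(km/q)^2$ with gap at least $\Gamma$, then $3\Lambda^*+1\ge\Gamma$.

*Proof.* Assume that $\Gamma>1$, and scale so that $\max_a\|W_a\|=1$. Let $G=U-W_a$ with $a$ uniform. Then $\|g\|\ge\Gamma-1$ and $\|G-g\|\le2$.

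Put $h=\lfloor q/k\rfloor\ge1$. If no label $a$ is drawn by more than $h$ workers, then $E$ holds, because $2kh\le2q$. Write $B=km/q$ and $\delta=eB/P$. Then $\delta<1/2$ and $P\delta^2\le e^2/16<1/2$. Since $m/(h+1)<B$,

$$\Pr(E^c)\le P\binom m{h+1}P^{-(h+1)}\le P\delta^{h+1}\le2^{-h}.\tag{3}$$

Lemma 1 with $V=4$ gives $\Lambda^*\ge(\Gamma-1)/\sqrt8$. ∎

#### 8.4.2 Schatten norms

In the next two lemmas, shards are single entries and $P\ge2$ is a power of two. Smaller matrices are padded with zeros.

**Lemma 3.** For $p\ge2$ and every $K\ge1$, there is a $1$-cover of size $P$ by $K\times K$ matrices with Schatten $p$-gap at least $K^\theta/(2P)$.

*Proof.* Let $N$ be the largest power of two not exceeding $K$. If $N<P$, the trivial cover suffices. Otherwise, index rows and columns by the field $\mathbb F_N$, and fix an $\mathbb F_2$-linear surjection $\Pi:\mathbb F_N\to\mathbb F_2^{\log_2P}$. Let $U=J$ and

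$$W_a(x,y)=1-P\cdot\mathbf 1[\Pi(xy)=a]=-\sum_{\lambda\ne0}(-1)^{\lambda\cdot a}(-1)^{\lambda\cdot\Pi(xy)}.$$

Each entry differs from $U$ for exactly one $a$. For $\lambda\ne0$ and $x\ne x'$, the functional $y\mapsto\lambda\cdot\Pi((x-x')y)$ is nonzero. So each summand is a Hadamard matrix. By (1), the gap is at least $N/(PN^{1/2+1/p})=N^\theta/P$, and $N>K/2$. ∎

**Lemma 4.** For $p\le2$ and all $k,K\ge1$, there is a $k$-cover of size $P$ by $K\times K$ matrices with Schatten $p$-gap at least $K^{\theta k/(k+1)}/P^{4k}$.

*Proof.* Let $\ell$ be the largest integer with $N:=P^{\ell(k+1)}\le K$. If $\ell=0$, the claimed bound is below $1$ and the trivial cover suffices.

Otherwise, index rows and columns by the $N$ tuples $x=(x_1,\dots,x_\ell)$ of polynomials of degree at most $k$ over $\mathbb F_P$. Put

$$Q_{xy}=\sum_{r=1}^\ell x_ry_r,$$

which is a polynomial of degree at most $2k$. For each of the $P^{2k+1}$ such polynomials $c$, define $U_c(x,y)=\mathbf 1[Q_{xy}=c]$.

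*Some $U_c$ is large.* Let $\zeta:\mathbb F_P\to\{\pm1\}$ be a nontrivial additive character. Let $H(x,y)$ be $\zeta$ applied to the degree-$k$ coefficient of $Q_{xy}$. That coefficient is

$$\sum_{r=1}^\ell\sum_{j=0}^kx_{r,j}\,y_{r,k-j},$$

a nondegenerate bilinear form in the coefficients of $x$ and $y$. So $H$ is a Hadamard matrix. It is also a signed sum of the matrices $U_c$. By (1), some $c$ satisfies

$$\|U_c\|_p\ge N^{1/2+1/p}/P^{2k+1}.$$

Fix this $c$ and let $U=U_c$.

*The cover.* For $a\in\mathbb F_P$, define

$$W_a(x,y)=\mathbf 1[Q_{xy}(a)=c(a)].$$

If $U(x,y)=1$, then $W_a(x,y)=1$ for all $a$. If $U(x,y)=0$, then $Q_{xy}-c$ is a nonzero polynomial with at most $2k$ roots. Hence this is a $k$-cover.

*Every $W_a$ is small.* Row $x$ of $W_a$ depends only on $(x_1(a),\dots,x_\ell(a))$, so $W_a$ has rank at most $P^\ell$. Its Frobenius norm is at most $N$. Hölder's inequality gives $\|W_a\|_p\le P^{\ell\theta}N$.

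The gap is therefore at least

$$(N/P^\ell)^\theta P^{-2k-1}=N^{\theta k/(k+1)}P^{-2k-1}.$$

To finish, use $N>K/P^{k+1}$ and $\theta k+2k+1\le4k$. ∎

**Proof of Theorem 4.** Choose $K$ rows from distinct row groups and $K$ columns from distinct column groups. Place the matrices of Lemma 3 (with $P=P_1$) or Lemma 4 (with $P=P_k$) on these rows and columns, with zeros elsewhere. Norms are unchanged, and each tile contains at most one chosen entry. We thus have a cover for the tiling, and Lemma 2 applies. ∎

**Proof of Corollary 1.** The first claim follows from Theorem 2 and from Theorem 4 with $k=1$.

For the displayed bound, put $A=\log K$ and $B=\log(mA/q)\ge\log2$. If $B>A$, the right-hand side is at most $1$ once $C\ge1/2$. Otherwise take $k=\min\{q,\lceil\sqrt{A/B}\rceil\}$. Then $\log P_k=O(B)$, and

$$4k\log P_k=O(\sqrt{AB}),\qquad \frac{\theta A}{k+1}\le\frac{\theta A}{q+1}+\sqrt{AB}.$$

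Substitute these in Theorem 4(2). The asymptotic claims follow from the lower bounds and Theorem 2. ∎

**Proof of Corollary 2.** Take the normalized cover from the proof of Lemma 2, so that $V=4$. For any $\mu>0$, use the sample losses

$$f_\pm(x;a)=\frac\mu2\|x\|_2^2\pm\langle U-W_a,x\rangle.$$

Their gradients are $\mu x\pm(U-W_a)$, with means $\mu x\pm g$. Couple the labels and the server's randomness in the two problems. Apply the attack of Lemma 1, shifted by $\mu x$.

By (3), with probability at least $1/2$ the event $E$ holds in all $T$ iterations. The two runs then return the same $\hat x$, and $\|\mu\hat x+g\|_p^2+\|\mu\hat x-g\|_p^2\ge2(\Gamma-1)^2$. So one of the two expectations is at least $(\Gamma-1)^2/2$. If samples are reused, $E$ needs to hold only once. ∎

#### 8.4.3 Unitarily invariant norms

**Proof of Theorem 5.** We use the standard fact that a unitarily invariant norm is a symmetric, monotone norm of the singular values. Let $\varphi(j)$ be the norm of a rank-$j$ orthogonal projection. It is nondecreasing and subadditive. Let $\psi(j)=\varphi(j)/\sqrt j$ attain its maximum over $[n]$ at $r$ and its minimum at $s$.

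If $X$ has singular values $\sigma_1\ge\dots\ge\sigma_n$, and $\sigma_{n+1}=0$, then

$$\|X\|\le\sum_j(\sigma_j-\sigma_{j+1})\varphi(j)\le\psi(r)\sum_j\frac{\sigma_j}{\sqrt j}\le\psi(r)\sqrt{1+\log n}\,\|X\|_2.$$

Also $\|X\|\ge\sigma_j\varphi(j)\ge\psi(s)\sigma_j\sqrt j$ for each $j$, which gives $\|X\|_2\le\sqrt{1+\log n}\,\|X\|/\psi(s)$. Hence

$$D\le(1+\log n)\,\psi(r)/\psi(s).\tag{4}$$

Put $\omega=n^{1/(2k+2)}P_k^{4k}$. For every $K\le n$, Lemma 4 gives a $K\times K$ $k$-cover of size $P_k$ with nuclear gap at least $\sqrt K/\omega$. Lemma 3 gives one with spectral gap at least $\sqrt K/\omega$. Repeating a cover along the diagonal gives another cover.

If $r\ge s$, take $K=\lfloor r/s\rfloor$ and repeat the nuclear cover $s$ times. The triangle inequality gives $\|I_s\otimes W_a\|\le\varphi(s)\|W_a\|_1$. Averaging over permutations of the $sK$ singular values gives $\|I_s\otimes U\|\ge\varphi(sK)\|U\|_1/K$. Since $sK\ge r/2$, we have $\varphi(sK)\ge\varphi(r)/2$. The gap is at least

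$$\frac{\varphi(sK)}{\omega\sqrt K\,\varphi(s)}\ge\frac{\psi(r)}{2\omega\psi(s)}.$$

If $r<s$, take $K=\lfloor s/r\rfloor\ge s/(2r)$ and repeat the spectral cover $r$ times. Then $\|I_r\otimes U\|\ge\varphi(r)\|U\|_\infty$ and $\|I_r\otimes W_a\|\le\varphi(s)\|W_a\|_\infty$. The gap is again at least $\psi(r)/(2\omega\psi(s))$.

Lemma 2 and (4) prove the displayed bound. For the last claim, let $k\to\infty$ slowly enough that $k\le q$ and $\omega=n^{o(1)}$. By (2), $3\Lambda^*+1=O(\Lambda^*)$. ∎

### 8.5 The threshold at one quarter

**Lemma 5.** Let $\eta=\frac12-\frac{2q}m>0$ and $n\ge3$. Suppose each entry of an $n\times n$ matrix $U$ agrees with that entry of at least $m-2q$ of $W_1,\dots,W_m$. Then

$$\|U\|_1\le C_\eta\sqrt{\frac{n\log\log n}{\log n}}\cdot\frac1m\sum_i\|W_i\|_1.$$

*Proof.* Scale so that $\frac1m\sum_i\|W_i\|_1=1$. We approximate $U$ in Frobenius norm by a matrix of rank at most $\sqrt n$.

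*Normalization.* By the singular value decomposition, $W_i(x,y)=\langle a_x^i,b_y^i\rangle$ with $\sum_x|a_x^i|^2=\sum_y|b_y^i|^2=\|W_i\|_1$, where $|\cdot|$ is Euclidean length. Put

$$A_x^2=\frac1m\sum_i|a_x^i|^2,\qquad B_y^2=\frac1m\sum_i|b_y^i|^2.$$

Then $\sum_xA_x^2=\sum_yB_y^2=1$. Rows with $A_x=0$ and columns with $B_y=0$ vanish in $U$, and we discard them. Let $M^2=8/\eta$ and $Z(x,y)=U(x,y)/(M^2A_xB_y)$.

When $|a_x^i|\le MA_x$, complete $a_x^i/(MA_x)$ to a unit vector $\hat a_x^i$ using one new coordinate. Treat $b_y^i$ in the same way, using a second new coordinate. In the remaining cases choose arbitrary unit vectors. Fix $(x,y)$ and draw $i$ uniformly. By Markov's inequality,

$$\Pr\big[\langle\hat a_x^i,\hat b_y^i\rangle=Z(x,y)\big]\ge1-\frac{2q}m-\frac2{M^2}=\frac12+\frac{3\eta}4.$$

In particular $|Z(x,y)|\le1$. Thus $\|U\|_1\le\sqrt n\,\|U\|_2\le M^2\sqrt n$, and we may assume that $n$ is large in terms of $\eta$.

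*One trial.* Draw $i$ and $\ell$ independent standard Gaussian vectors, common to all entries. Record the signs of their inner products with each $\hat a_x^i$ and $\hat b_y^i$. Let $f_{xy}$ be the fraction of signs on which $x$ and $y$ disagree.

Given $i$, the mean of $f_{xy}$ is the angle between the two vectors divided by $\pi$, and its variance is at most $1/(4\ell)$. By Chebyshev's inequality, it deviates by more than $1/\sqrt{\eta\ell}$ with probability at most $\eta/4$. Hence

$$\Pr\big[|\cos(\pi f_{xy})-Z(x,y)|\le\pi/\sqrt{\eta\ell}\,\big]\ge\frac12+\frac\eta2.$$

*Many trials.* Let $\hat Z(x,y)\in[-1,1]$ be a median of these estimates over $R=\lceil2\eta^{-2}\log\ell\rceil$ independent trials. By Hoeffding's inequality, it misses the above accuracy with probability at most $e^{-R\eta^2/2}\le1/\ell$. Therefore

$$\mathbb E\big(\hat Z(x,y)-Z(x,y)\big)^2\le(\pi^2/\eta+4)/\ell.$$

Row $x$ of $\hat Z$ is determined by the $R\ell$ signs recorded for $x$. So $\hat U(x,y)=M^2A_xB_y\hat Z(x,y)$ has rank at most $2^{R\ell}$, and $\|\hat U\|_2\le M^2$. For some outcome, $\|U-\hat U\|_2^2\le M^4(\pi^2/\eta+4)/\ell$. For that outcome,

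$$\|U\|_1\le\|\hat U\|_1+\sqrt n\,\|U-\hat U\|_2\le M^22^{R\ell/2}+M^2\sqrt{n(\pi^2/\eta+4)/\ell}.$$

Choose $\ell=\lfloor c_\eta\log n/\log\log n\rfloor$, with $c_\eta>0$ small enough that $2^{R\ell}\le\sqrt n$. ∎

**Proof of Theorem 6.** Suppose that $4q\ge m$. Take a Hadamard matrix $H$ of order $N\in(n/2,n]$, and let $G$ be uniform on $\{H+J,\,H-J\}$. By (1), $\|g\|_1^2=N^3$ and $\mathbb E\|G-g\|_1^2=N^2$. The two values of $G$ have disjoint supports. With probability at least $1/(m+1)$, each is drawn at most $\lceil m/2\rceil\le2q$ times. Lemma 1 gives $(\Lambda^*)^2\ge N/(m+1)$.

Suppose that $4q<m$. Consider all matrices $X$ and all tuples $(y_1,\dots,y_m)$ from which an admissible attack could produce the received values. The rule minimizes $\sum_i\|y_i-X\|_1$ and returns $X$. The minimum exists, because for each of the finitely many corruption patterns it is a distance to an affine subspace.

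Set $U=X-g$ and

$$W_i=U+v_i-y_i=(X-y_i)+(v_i-g).$$

At each entry, $y_i=\tilde v_i=v_i$ for at least $m-2q$ workers, and for these $W_i$ agrees with $U$. The choice $X=g$, $y_i=v_i$ is feasible, so $\sum_i\|W_i\|_1\le2\sum_i\|v_i-g\|_1$. Apply Lemma 5, square, and take expectations. ∎
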